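\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\fm}{\tilde f_m}

\begin{document}

\title[A second moment proof of an oracle inequality]
{A second moment proof of an oracle inequality for linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the oracle inequality of Ferm\'in and Lude\~na for
the penalized choice of a regularization parameter. The proof uses no
concentration inequality, needs only two moments of the noise, and removes the
remainder term. It also shows how the leading constant depends on the smallest
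filter factor. An example based on Landweber iteration shows that the order of
this dependence cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

In a linear inverse problem, an unknown signal $\tilde f$ is seen only through
a smoothing operator $A$ and in the presence of noise. With a fixed design, the
data are
\begin{equation}\label{model}
y(x_i)=A\tilde f(x_i)+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
One first replaces $A$ by a finite rank projection $A_m$, and then replaces the
unstable inverse of $A_m$ by a family of regularizing operators $R_k$. The
index $k$, which for an iterative method is the stopping time, has to be chosen
from the data.

Ferm\'in and Lude\~na \cite{FL} choose $k$ by minimizing a regularized residual
plus a penalty, in the spirit of \cite{BBM}. Their main result
\cite[Theorem 4.1]{FL} compares the risk of the selected estimator with the
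best penalized risk in the family. Their proof isolates a maximum of quadratic
forms in the noise, and controls it by a deviation lemma, a union bound and an
integration of tails. Loubes and Lude\~na \cite{LL05,LL} argue in the same way.
In \cite[Section 4]{LL} the lemma is derived from an inequality of Bousquet
\cite{Bou}, which rests on the entropy method, and from a Rosenthal type
inequality. We know of no other proof.

In this article we avoid the maximum altogether by comparing every estimator
with the unregularized solution. The residual controls the distance from the
selected estimator to that solution, and each penalty controls the mean square
distance from that solution to the truth. The second distance does not involve
the selected index, so no uniform estimate is needed. Comparison with the
unregularized solution is familiar from unbiased risk estimation \cite{CGPT}.
Our upper bound for the expected residual is the usual one for the
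quasi-optimality functional; see for instance \cite[Proposition 2]{KR}.

The statement in \cite{FL} needs one clarification. Its leading constant is not
specified, and its proof uses a bound written as $1\le\|R_kA\|\le C$. What that
step requires is the operator inequality $I\le R_kA_m\le CI$, and in \cite{LL}
the bound indeed appears without the norm. We prove the theorem under this
condition, and more generally whenever $R_kA_m\ge\kappa I$ for some $\kappa>0$,
which includes the Landweber and Tikhonov methods. The constant is then of
order $\kappa^{-2}$. This is not a loss in the argument: with constants
independent of $\kappa$ the inequality is false, even when $\|R_kA_m\|=1$.

Sections \ref{prelim} and \ref{RM} fix the notation. Section \ref{main}
contains the theorem and its complete proof. Section \ref{RIM}, on which that
proof does not depend, gives the Landweber example and two bounds that remain
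valid uniformly in $\kappa$.

\section{Preliminaries}\label{prelim}

\subsection{The problem and the assumptions on the noise}
In \eqref{model}, $\tilde f$ belongs to a Hilbert space $F$. The
$\varepsilon_i$ are independent and centered, with known variance $\sigma^2$.
The paper \cite{FL} also assumes that
\begin{equation}\label{bern}
\E|\varepsilon_i|^p\le p!\,\sigma^p/2,\qquad p=2,3,\dots
\end{equation}
We use \eqref{bern} only in Subsection \ref{uniform}. Functions on the design
are identified with vectors of $\R^n$, with the empirical scalar product
$\langle u,u'\rangle_n=n^{-1}\sum_iu_iu'_i$.

\subsection{Projection and singular value decomposition}
Let $\Pi^n_{Y_m}$ be the orthogonal projector onto a fixed subspace
$Y_m\subset\R^n$. Put $A_m=\Pi^n_{Y_m}A$ and $y_m=\Pi^n_{Y_m}y$, and let $\fm$
be the projection of $\tilde f$ onto $F_m=\mathcal N(A_m)^\perp$. Choose an
orthonormal basis $(\phi_j)$ of $F_m$ and an orthonormal system $(\varphi_j)$
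in $Y_m$ such that $A_m\phi_j=\sqrt{\lambda_j}\,\varphi_j$ with $\lambda_j>0$.
The unregularized solution is
\[
z=A_m^\dagger y_m=\fm+\xi,\qquad
\xi=\sum_j\lambda_j^{-1/2}\langle\varepsilon,\varphi_j\rangle_n\,\phi_j .
\]
The $j$th coordinate of $\xi$ is centered and has variance
$\sigma^2/(n\lambda_j)$.

\section{Regularization methods}\label{RM}

For $k$ in a finite set $\K$, let $Q_k=Q_{\alpha_k}$ be a deterministic
nonnegative filter function, not zero at every $\lambda_j$. Put
\[
R_k=Q_k(A_m^*A_m)A_m^*,\qquad f_k=R_ky_m,\qquad H_k=R_kA_m|_{F_m}.
\]
The operators $H_k$ are diagonal in the basis $(\phi_j)$, with entries
$\lambda_jQ_k(\lambda_j)$, called the filter factors. We fix $\kappa\ge0$ and
$M\ge1$ such that
\begin{equation}\label{factors}
\kappa\le\lambda_jQ_k(\lambda_j)\le M\qquad\text{for all $j$ and $k$}.
\end{equation}
In particular $\|H_k\|\le M$ and $\|I-H_k\|\le M$. The condition used in
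\cite{FL,LL} is the case $\kappa=1$.

Since $R_k=H_kA_m^\dagger$, we have
\begin{equation}\label{ident}
f_k=H_kz,\qquad R_k(y_m-A_mg)=H_k(z-g)\quad\text{for } g\in F_m.
\end{equation}
Thus $\E\|\fm-f_k\|^2=b_k+v_k$, where the squared bias and the variance are
\[
b_k=\|(I-H_k)\fm\|^2,\qquad
v_k=\E\|H_k\xi\|^2=\frac{\sigma^2}{n}\sum_j\lambda_jQ_k(\lambda_j)^2 .
\]
We also put $w_k=(\sigma^2/n)\max_j\lambda_jQ_k(\lambda_j)^2$, so that
$0<w_k\le v_k$. In the notation of \cite{FL}, $v_k=\sigma^2Tr(R_k^tR_k)$ and
$w_k=\sigma^2\rho^2(R_k)$.

\section{The oracle inequality for the regularized estimator}\label{main}

Fix $r>2$ and weights $L_k\ge0$. The penalty and the criterion of \cite{FL}
(see also \cite[(5)]{LL}) are
\[
\pen(k)=r(1+L_k)(v_k+w_k),\qquad
J_k=\|R_k(y_m-A_mf_k)\|^2+\pen(k).
\]
Let $\hat k$ be the smallest minimizer of $J_k$. The inequality of
\cite[Theorem 4.1]{FL} reads
\begin{equation}\label{FL}
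\E\|\fm-f_{\hat k}\|^2\le\frac1{1-\nu}\min_{k\in\K}
\Big[C(1+\nu)\,\E\|\fm-f_k\|^2+2\pen(k)\Big]+\frac{C_1(d)}n,
\end{equation}
where $0<\nu<1$, $d>0$ and
\[
\frac{C_1(d)}n=\frac4d\sum_{k\in\K}w_k\,
\psi\Big(d\,rL_k\Big[\frac{v_k}{w_k}+1\Big]\Big),\qquad
\psi(x)=(1+\sqrt x)e^{-\sqrt x}.
\]
We have written the expectation on the right of \eqref{FL}, which \cite{FL}
omits. Other readings of the statement are treated in Remark \ref{readings}.

\begin{thm}\label{teo}
If \eqref{factors} holds with $\kappa>0$, then for every $\tilde f\in F$,
\begin{equation}\label{new}
\E\|\fm-f_{\hat k}\|^2\le\frac{1+1/r}{\kappa^2}\,
\min_{k\in\K}\Big[M^2\,\E\|\fm-f_k\|^2+\pen(k)\Big].
\end{equation}
In particular, \eqref{FL} holds for every $\nu\in(0,1)$, even without the term
$C_1(d)/n$:
\begin{enumerate}
\item[(a)] with $C=\frac32M^2$, if $\kappa=1$;
\item[(b)] with $C=\frac32\kappa^{-2}\big(M^2+2r(1+\max_kL_k)\big)$, for any
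$\kappa>0$.
\end{enumerate}
\end{thm}

\begin{rem}
The size of $\K$ does not enter \eqref{new}, and the weights need satisfy no
summability condition. One may take $L_k=0$.
\end{rem}

\begin{proof}
For every $l\in\K$ we have the deterministic inequality
\begin{equation}\label{floor}
r\kappa^2\,\E\|\xi\|^2\le r\,\E\|H_l\xi\|^2\le\pen(l).
\end{equation}
Hence $r\kappa^2\E\|\xi\|^2\le\pen(\hat k)$ for every outcome. Write
$f_{\hat k}-\fm=(f_{\hat k}-z)+\xi$ and use
$\|u+u'\|^2\le(1+1/r)(\|u\|^2+r\|u'\|^2)$. By \eqref{factors}, \eqref{ident}
and the definition of $\hat k$, for every $k$,
\begin{align*}
\frac{\kappa^2}{1+1/r}\,\E\|\fm-f_{\hat k}\|^2
&\le\kappa^2\,\E\|z-f_{\hat k}\|^2+r\kappa^2\,\E\|\xi\|^2\\
&\le\E\big[\|H_{\hat k}(z-f_{\hat k})\|^2+\pen(\hat k)\big]
=\E J_{\hat k}\le\E J_k .
\end{align*}
Now $H_k(z-f_k)=H_k(I-H_k)\fm+(I-H_k)H_k\xi$. The first term is deterministic
and the second is centered, so
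\begin{equation}\label{EJ}
\E J_k\le M^2(b_k+v_k)+\pen(k)=M^2\,\E\|\fm-f_k\|^2+\pen(k).
\end{equation}
This proves \eqref{new}. Part (a) follows from $1+1/r\le3/2$. For (b), use also
$\pen(k)\le2r(1+L_k)v_k$ and $v_k\le\E\|\fm-f_k\|^2$.
\end{proof}

\begin{rem}\label{readings}
The notation of \cite{FL} allows three other readings.

(i) \emph{The criterion is minimized jointly over $k$ and $f\in F_m$.} For
$\kappa>0$, \eqref{ident} shows that the minimizing $f$ is $z$. By
\eqref{floor} its risk is at most $\min_k\pen(k)/(r\kappa^2)$. So Theorem
\ref{teo} holds for this estimator, and in (a) the competitor $f_k$ may be
replaced by any element of $F_m$.

(ii) \emph{The candidates $f_k$ are arbitrary, possibly random, elements of
$F_m$.} Only \eqref{EJ} changes. Since $z-f_k=(\fm-f_k)+\xi$ and
$2v_k\le\pen(k)$, it becomes $\E J_k\le2M^2\E\|\fm-f_k\|^2+2\pen(k)$. For
$\kappa=1$ this gives \eqref{FL} with $C=2M^2$ and no remainder whenever
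$1+1/r\le1/(1-\nu)$, that is, $\nu\ge1/(r+1)$. This includes the range
$\nu>1/r$ in which the argument of \cite{FL} can absorb
$\nu^{-1}\|H_k\xi\|^2$ into the penalty.

(iii) \emph{The competitor is the noise-free solution $H_k\fm$, as in
\cite{LL}.} Since $v_k\le\pen(k)/2$, \eqref{new} bounds the risk by
$\frac32M^2\kappa^{-2}\min_k[b_k+2\pen(k)]$, which is the form of the bound in
\cite[Theorem 2.1]{LL}. If $M\le2$, then $\|I-H_k\|\le1$ and \eqref{EJ}
improves to $\E J_k\le M^2b_k+\frac32\pen(k)$. For $\kappa=1$ and
$\nu\ge1/(r+1)$ we then get \eqref{FL} with $b_k$ in place of
$\E\|\fm-f_k\|^2$, with $C=M^2$ and no remainder.
\end{rem}

\section{Iterative regularization}\label{RIM}

\subsection{Landweber iteration}
The condition $\kappa=1$ allows no damping of any frequency, so for the usual
methods it is the general case of Theorem \ref{teo} that applies. For example,
if $\|A_m\|\le1$, then $\alpha\ge1$ Landweber steps started at $0$ have filter
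factors $1-(1-\lambda_j)^\alpha$. One can take $M=1$ and
$\kappa=\min_j\lambda_j$. The resulting factor $\kappa^{-2}$ is large, but it
reflects the true behavior of $\hat k$.

\begin{pro}\label{sharp}
Fix $r>2$, $L\ge0$, $\nu\in(0,1)$ and $d>0$. There is $c>0$ such that for all
small $\kappa>0$ the following holds. There exist a problem satisfying
\eqref{bern} and two Landweber iterates, with weights $L$, with
$\|R_kA_m\|=1$ and with smallest filter factor $\kappa$, for which \eqref{FL}
fails unless $C\ge c\kappa^{-2}$.
\end{pro}

\begin{proof}
Take $n=2$, $F=Y_m=\R^2$, $\phi_j=e_j$, $\varphi_j=\sqrt2\,e_j$, $\lambda_1=1$
and $\lambda_2=\kappa\le1/10$. Let $\varepsilon_i=\pm\sqrt2$ with equal
probabilities, so that $\xi=(\pm1,\pm\kappa^{-1/2})$. Take $\alpha_1=1$, and
take $\alpha_2$ so large that $h=1-(1-\kappa)^{\alpha_2}\ge1-\kappa$. Then
$H_1=\operatorname{diag}(1,\kappa)$ and $H_2=\operatorname{diag}(1,h)$. With
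$\gamma=r(1+L)>2$,
\[
\pen(1)=\gamma(2+\kappa),\qquad \pen(2)=\gamma(1+2h^2/\kappa).
\]
Let $\tilde f=(0,\frac12\kappa^{-3/2})$. Then $|z_2|\le\kappa^{-3/2}$, so for
every outcome
\[
J_1\le\kappa^{-1}+3\gamma<\gamma/\kappa<\pen(2)\le J_2 .
\]
Thus $\hat k=1$, and the left side of \eqref{FL} is at least
$b_1\ge\kappa^{-3}/5$. On the right side,
\[
\E\|\fm-f_2\|^2\le\frac2\kappa,\qquad \pen(2)\le\frac{3\gamma}\kappa,\qquad
\frac{C_1(d)}n\le\frac4d(w_1+w_2)\le\frac8{d\kappa}.
\]
Multiplying \eqref{FL} by $\kappa$ gives the claim.
\end{proof}

\begin{rem}
If a filter factor vanishes, there may be no admissible $C$ at all. Let $H_1$
be a proper nonzero projection, $H_2=I$ and $L_1=L_2$. Both residuals vanish,
so $\hat k=1$. The left side of \eqref{FL} is then unbounded in $\tilde f$,
while the term $k=2$ on the right does not depend on $\tilde f$.
\end{rem}

\subsection{Bounds that are uniform in $\kappa$}\label{uniform}
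Proposition \ref{sharp} shows that uniform constants require a change in the
loss or in the rule. Either change is enough. The first is to use the loss
$\|H_{\hat k}(\fm-f_{\hat k})\|^2$, which is the quantity estimated in
\cite{FL} before the lower bound on $H_k$ is invoked. The second is to test the
residual of $f_k$ with every $R_l$, and not only with $R_k$. Put
\[
D_k=\max_{l\in\K}\big(\|R_l(y_m-A_mf_k)\|^2-\tfrac12\pen(l)\big)_+,
\]
and let $k^*$ be the smallest minimizer of $D_k+\frac12\pen(k)$. This rule, and
the commutation argument used for it below, are those of Goldenshluger and
Lepski \cite{GL}, specialized to our setting.

\begin{thm}\label{teo2}
Assume \eqref{bern}, and \eqref{factors} with $\kappa=0$ and $M=1$. Let
$0<\nu<1$. There are $C,d>0$, depending only on $r$ and $\nu$, such that the
right side of \eqref{FL} bounds both
\[
\E\|H_{\hat k}(\fm-f_{\hat k})\|^2\qquad\text{and}\qquad\E\|\fm-f_{k^*}\|^2 .
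\]
\end{thm}

Here we do use a deviation bound, which takes the place of
\cite[Lemma 4.4]{FL}. Bounds of this type are known \cite{LL,GSS}. We give a
direct proof by truncated Gaussian linearization, a device taken from
\cite{Sp13} and \cite[Lemma 2.6]{Sp23}.

\begin{lem}\label{dev}
Assume \eqref{bern}. Let $B$ be a nonzero matrix with $n$ columns, and put
$v=\sigma^2\|B\|_{HS}^2$ and $w=\sigma^2\|B\|^2$, with respect to the Euclidean
norms. If $0<\eta<1/4$, $t>0$ and $(1-4\eta)t^2\ge v$, then
\[
P(\|B\varepsilon\|\ge t)\le\frac32\exp\Big(-\frac{\eta^3t}{6\sqrt w}\Big).
\]
\end{lem}

\begin{proof}
By scaling, assume $\sigma=\|B\|=1$. Then $t^2\ge v\ge1$, and the columns
$\beta_i$ of $B$ satisfy $\|\beta_i\|\le1$ and $\sum_i\|\beta_i\|^2=v$. Put
$s=\eta^2/(3t)$, so that $s\le st\le\eta$. Let $G\sim N(0,sI)$ be independent
of $\varepsilon$, let $U=\{g:\max_i|\langle g,\beta_i\rangle|\le2\eta\}$, and
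set
\[
\Phi(x)=\E\big[e^{\langle G,x\rangle}\mathbf 1_U(G)\big]
=e^{s\|x\|^2/2}\,P(G+sx\in U).
\]
Markov's inequality for fourth moments gives
\[
P\big(\max_i|\langle G,\beta_i\rangle|>\eta\big)
\le3s^2\eta^{-4}\sum_i\|\beta_i\|^4\le\frac v{3t^2}\le\frac13 .
\]
If $\|x\|=t$, then $|\langle sx,\beta_i\rangle|\le\eta$ for all $i$, and so
$\Phi(x)\ge\frac23e^{st^2/2}$. The same bound holds for $\|x\|\ge t$: by
symmetry $\Phi(x)=\E[\cosh\langle G,x\rangle\,\mathbf 1_U(G)]$, which is
nondecreasing along rays.

For $|u|\le2\eta$, \eqref{bern} gives
$\E e^{u\varepsilon_i}\le1+\frac12\sum_{p\ge2}|u|^p\le e^{u^2/(2-4\eta)}$. Let
$\mu_j\in[0,1]$ be the eigenvalues of $BB^t$, whose sum is $v$. Integrating
first in $\varepsilon$, and using $-\log(1-x)\le x/(1-x)$, we obtain
\[
\E\Phi(B\varepsilon)\le\E\exp\frac{\|B^tG\|^2}{2-4\eta}
=\prod_j\Big(1-\frac{s\mu_j}{1-2\eta}\Big)^{-1/2}
\le\exp\frac{sv}{2(1-3\eta)}\le e^{(1-\eta)st^2/2}.
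\]
By Markov's inequality,
$P(\|B\varepsilon\|\ge t)\le\frac32e^{-\eta st^2/2}=\frac32e^{-\eta^3t/6}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo2}]
Put $a=\sqrt{r/2}>1$, $p_l=\pen(l)/(2a)\ge av_l$ and
\[
S=\max_l\big(\|H_l\xi\|^2-p_l\big)_+ .
\]
The matrix of $\varepsilon\mapsto H_l\xi$ in the basis $(\phi_j)$ has
orthogonal rows of squared lengths $\lambda_jQ_l(\lambda_j)^2/n$. Apply Lemma
\ref{dev} to it, with $v=v_l$, $w=w_l$ and $1-4\eta=1/a$. Writing
$c=\eta^6/36$, we get
\[
\E S\le\frac32\sum_l\int_{p_l}^\infty e^{-\sqrt{cu/w_l}}\,du
=\frac3c\sum_lw_l\,\psi(cp_l/w_l).
\]
Take $d=(1-\nu)c/(3a)$. Since $\psi$ is decreasing,
\begin{equation}\label{ES}
\frac{4a}{1-\nu}\,\E S\le\frac{C_1(d)}n .
\end{equation}

The first bound follows from \eqref{EJ}, which does not involve $\kappa$,
together with \eqref{ES} and
\[
\|H_{\hat k}(\fm-f_{\hat k})\|^2
\le\tfrac32\|H_{\hat k}(z-f_{\hat k})\|^2+3\|H_{\hat k}\xi\|^2
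\le\tfrac32J_{\hat k}+3S .
\]

For the second, $H_kH_l=H_lH_k$ gives $f_l-f_k=H_l(z-f_k)-H_k(z-f_l)$. Hence,
for every $k$,
\[
\|f_{k^*}-f_k\|^2\le2D_k+\pen(k^*)+2D_{k^*}+\pen(k)\le4D_k+2\pen(k).
\]
Moreover,
\[
\|H_l(z-f_k)\|^2\le\big(\sqrt{b_k}+\|H_l\xi\|\big)^2
\le\frac a{a-1}\,b_k+a\|H_l\xi\|^2,
\]
so $D_k\le\frac a{a-1}b_k+aS$. Insert these two bounds in
\[
(1-\nu)\|\fm-f_{k^*}\|^2\le\|f_{k^*}-f_k\|^2+\nu^{-1}\|\fm-f_k\|^2,
\]
take expectations and use \eqref{ES}. Both claims hold with
$C=\nu^{-1}+4a/(a-1)$.
\end{proof}

\end{document}
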